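# Momentum Q-learning Matches the Model-Based Estimator to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng et al. (2020) proved that MomentumQ has mean-square error $O(\log T/\sqrt T)$ with linear function approximation and error $O(T^{-1/2})$ in the tabular case, assuming bounded iterates. Later variants of Q-learning attain optimal rates up to constant or logarithmic factors. We show that momentum can reproduce a batch estimator itself, up to $\tilde O(1/T)$. The main device is a U-shaped learning rate, which rises again as the sample budget runs out. With linear function approximation and Markovian sampling, we obtain mean-square error $O(1/T)$ without a boundedness assumption. Under one further condition, we obtain the exact leading term with remainder $O(\log^3T/T)$. In the tabular case, the output is within $O(\sqrt{\log T}/T)$ of the model-based plug-in estimator, and no choice of momentum coefficients does better. A preconditioned version with nearly linear memory is within $\tilde O((1-\gamma)^{-2}/T)$ of that estimator for every MDP and every sample size, with no assumption on action gaps.

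## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the optimal action-value function of a Markov decision process (MDP) while discarding each transition after use. The model-based alternative stores an empirical transition kernel and solves the resulting MDP. This plug-in estimator is the usual statistical benchmark, but its memory can be quadratic in the number of states.

Momentum is one way to extract more from discarded samples. Weng et al. (2020) introduced MomentumQ, which combines the schemes of Nesterov and Polyak. For linear function approximation along a Markov trajectory, they bounded the mean-square error by $O(\log T/\sqrt T)$. For synchronous tabular learning, they bounded the error by $\tilde O(\bar D/((1-\gamma)\sqrt T))$, with an unspecified constant $\bar D$. Both theorems assume that the iterates stay bounded.

The optimal orders have since been reached by other algorithms, most recently at every accuracy level (Chen, Lu and Zhang, 2026). A worst-case rate, however, does not say how much is lost on a given problem by not storing the model. We show that the loss is only of second order.

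### 1.1 Main Contributions

Write $H=1/(1-\gamma)$, and let $n$ be the number of state-action pairs.

First, we give momentum coefficients for linear function approximation under Markovian sampling whose mean-square error is $O(1/T)$, with no projection or bounded domain. Under a monotonicity or margin condition, the output is within $O(\log^3T/T)$ of an ideal batch estimator (Theorem 1). The best published remainders we know for averaged or recursive-momentum methods have order $T^{-3/4}$, even for smooth problems with independent data.

Second, in the tabular case the same coefficients reproduce the plug-in estimator up to $O(\sqrt{\log T}/T)$ (Theorem 2). With a preconditioner and $O(n\log T)$ memory, the distance is $\tilde O(H^2/T)$ with universal constants (Theorem 3). Every error bound for the plug-in Q-function therefore transfers to a model-free algorithm with leading constant one. There is no burn-in, and optimal actions may be tied.

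Finally, we prove that $\sqrt{\log T}/T$ is optimal for a class of methods containing all of MomentumQ. In this class, a schedule that does not depend on $T$ cannot beat $T^{-3/4}$ (Theorem 4).

Our algorithms need $T$ in advance. Like the theorems of Weng et al., our results concern estimation error rather than the return of a greedy policy.

### 1.2 Related Work

**Q-learning with function approximation:** Melo et al. (2008) gave a stability condition, and Chen et al. (2022) proved mean-square error $O(\log T/T)$ under Markovian sampling. Matrix gains can achieve the optimal asymptotic covariance, with memory quadratic in the dimension (Devraj et al., 2019). We refine the time-lag argument of Bhandari et al. (2018) by extrapolating the lagged iterate.

**Tabular Q-learning:** The minimax error is $\tilde\Theta(\sqrt{H^3/T})$ (Azar et al., 2013). Model-free methods attain it for $T\gtrsim H^3$ (Sidford et al., 2018; Wainwright, 2019), for $T\gtrsim H^2$ (Jin et al., 2024), and over the full range (Chen, Lu and Zhang, 2026). Khamaru et al. (2021) match instance-dependent lower bounds up to logarithms, under gap or Lipschitz conditions. Li et al. (2023) prove asymptotic efficiency of averaged Q-learning under a Lipschitz condition. Our preconditioner adapts the dyadic optimistic iteration of Chen, Lu and Zhang, which uses truncated steps as in Jin et al. Our leave-one-out step follows an idea of Agarwal et al. (2020).

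**Momentum-based methods:** Our accumulator is the recursive estimator behind SpeedyQ (Azar et al., 2011), NeSA (Devraj et al., 2019), ROOT-SGD (Li et al., 2022) and ROOT-SA (Mou et al., 2022). ROOT-SA has an instance-dependent leading term with an unspecified constant, a $T^{-3/4}$ remainder in general seminorms, and a burn-in of order $H^4$. Its authors ask whether constant one is attainable. The exponent $3/4$ also appears for extrapolated averaging (Sheshukova et al., 2025). What we change is the schedule. Phases that shrink toward a known horizon were used for another purpose by Jain et al. (2019).

### 1.3 Organization

Section 2 fixes notation and Section 3 gives the algorithms. Sections 4 and 5 state the upper and lower bounds. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Process

The MDP has states $\mathcal X$, a finite action set $\mathcal U$, kernel $P$, rewards $R(x,u)\in[0,1]$ and discount $\gamma\in(0,1)$. Write $PV(x,u)=\mathbb E[V(x')\mid x,u]$. The optimal functions satisfy $Q^\star=R+\gamma PV^\star$ and $V^\star=\max_uQ^\star$. A function of $x$ is also regarded as a function of $(x,u)$, and inequalities between functions are pointwise.

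The norm $\|\cdot\|$ is the supremum norm for tables and the Euclidean norm for feature weights. For $p\ge2$, put $|X|_p=(\mathbb E\|X\|^p)^{1/p}$.

### 2.2 Tabular Q-learning

In round $k$ we draw $y_k(x,u)\sim P(\cdot|x,u)$, independently over pairs and rounds. The sampled Bellman residual is
$$g_k(Q)(x,u)=Q(x,u)-R(x,u)-\gamma\max_{u'}Q(y_k(x,u),u').$$
Let $\hat P$ be the empirical kernel of all $T$ rounds. The *plug-in estimator* $\hat Q_T$ is the optimal Q-function of $(\hat P,R)$.

### 2.3 Q-learning with Linear Function Approximation

A fixed behavior policy generates $O_k=(x_k,u_k,x_{k+1})$ on a possibly infinite state space. Given features $\Phi(x,u)\in\mathbb R^d$, set
$$g_k(\theta)=g(\theta;O_k)=\Big(\Phi(x_k,u_k)^\top\theta-R(x_k,u_k)-\gamma\max_{u}\Phi(x_{k+1},u)^\top\theta\Big)\Phi(x_k,u_k).$$
In both settings, $\bar g$ is the stationary mean of $g_k$ and $\theta^\star$ is its root. We put $S_k=\sum_{j\le k}g_j(\theta^\star)$. In the tabular setting, $\theta$ stands for $Q$.

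## 3 MomentumQ with a U-shaped Schedule

### 3.1 The Basic Algorithm

Given $\alpha>0$ and an integer $m\ge1$, put
$$t_k=m+k,\qquad s_k=m+\min\{k,T-k\},\qquad a_k=\frac{\alpha}{s_kt_k}.$$

**Algorithm 1.** Set $\theta_0=\theta_1=z_0=0$. For $k=1,\dots,T$, compute
$$z_k=z_{k-1}+t_kg_k(\theta_k)-t_{k-1}g_k(\theta_{k-1}),\qquad\theta_{k+1}=\theta_k-a_kz_k.$$
Output $\theta_{\rm out}=\theta_{T+1}$.

Eliminating $z_k$ gives the MomentumQ recursion
$$\theta_{k+1}=\theta_k+(b_k+c_k)(\theta_k-\theta_{k-1})-a_k(1+b_k)g_k(\theta_k)+a_kb_kg_k(\theta_{k-1}),\tag{1}$$
with $b_k=t_{k-1}$ and $c_k=a_k/a_{k-1}-b_k$. Both residuals use the current sample, as in the tabular algorithm of Weng et al. Their function approximation variant instead reuses the previous residual.

The vector $z_k/t_k$ estimates the average residual of all samples so far, and it is multiplied by the U-shaped rate $\alpha/s_k$. Large rates inject noise into $z_k$, while small rates leave recent samples unprocessed. With our schedule, the rates sum to only $O(\log T)$, yet late samples are still processed.

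### 3.2 Preconditioned Tabular MomentumQ

To control the dependence on $H$, we use U-shaped step frequencies: batch sizes first double and then halve. We also replace the scalar step by a routine $\mathsf{Solve}$, which solves a residual MDP to constant relative accuracy from $m$ fresh rounds. It is given in Appendix D.1.

For a failure probability $\varepsilon\in(0,1)$ and a large universal constant $C_0$, set
$$\iota=\log(16nT^2/\varepsilon),\qquad m=\lceil C_0H\iota^4\rceil.$$

**Algorithm 2.** If $T<16m$, output $0$. Otherwise, let $J$ be the largest integer with $2^{J+3}m\le T$. For $1\le i\le2J$, redefine
$$s_i=m2^{\min\{i,2J-i\}},\qquad d_i=4H2^{-i/2}.$$
Take $N_i=s_i$ for $i\ne J$, and choose $N_J$ so that $\sum_iN_i+(2J-1)m=T$. Put $t_i=N_1+\dots+N_i$, $t_0=0$ and $V_1\equiv H$. For $i=1,\dots,2J$:

1. Let $\hat P^{(i)}$ denote averaging over the next $N_i$ rounds, and compute
$$t_iQ_i=t_{i-1}Q_{i-1}+N_iR+\gamma\hat P^{(i)}(t_iV_i-t_{i-1}V_{i-1}).$$
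2. If $i<2J$, let $r$ be $(Q_i-V_i)/(100d_i)$ clipped to $[-1,1]$, and set $V_{i+1}=V_i+100d_i\,\mathsf{Solve}(r)$.

Output $Q_{\rm out}=Q_{2J}$.

Step 1 is a running average, so no kernel is stored.

## 4 Finite-sample Analysis

### 4.1 MomentumQ with Linear Function Approximation

The first three assumptions are taken from Weng et al. We omit their bounded-domain assumption.

**Assumption 1.** $\|\Phi(x,u)\|\le1$ for all $(x,u)$.

**Assumption 2.** There are $\theta^\star$ and $\delta>0$ with $\bar g(\theta^\star)=0$ and $(\theta-\theta^\star)^\top\bar g(\theta)\ge\delta\|\theta-\theta^\star\|^2$ for all $\theta$.

**Assumption 3.** From any state, the $k$-step law of the chain is within total variation $\sigma\rho^k$ of its stationary law $\mu$, where $\rho<1$.

The second-order result needs one more condition.

**Assumption 4.** There is a 2-Lipschitz map $f$ such that, for all $\theta,\theta'$,
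$$(\theta-\theta')^\top(f(\theta)-f(\theta'))\ge\delta\|\theta-\theta'\|^2,\qquad\|\bar g(\theta)-f(\theta)\|\le L_0\|\theta-\theta^\star\|^2.$$

Appendix C verifies it in each of the following cases.

* **Stability.** Suppose $\mathbb E_\mu[(\Phi(x,u)^\top\theta)^2]-\gamma^2\mathbb E_\mu[\max_u(\Phi(x,u)^\top\theta)^2]\ge2\delta\|\theta\|^2$ for all $\theta$, as in Chen et al. (2022). Then $f=\bar g$ works, whatever the ties between actions.
* **Margin.** Suppose the two largest values of $\Phi(x,\cdot)^\top\theta^\star$ differ by at most $t$ with $\mu$-probability at most $Kt$, for every $t>0$. Let $\pi^\star$ be greedy for $\theta^\star$. Then $f(\theta)=A(\theta-\theta^\star)$ works, where $A=\mathbb E_\mu[\Phi(x,u)(\Phi(x,u)-\gamma\Phi(x',\pi^\star(x')))^\top]$.

Our benchmark is $\theta^\dagger=f^{-1}(-S_T/T)$. This ideal estimator knows the mean dynamics and sees the average noise at the solution.

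Let $\tau=\min\{t\ge1:\sigma\rho^{t-1}\le1/T\}$, so that $\tau=O(\log T)$. With $\xi_j=g_j-\bar g$, the extra noise in the accumulator is
$$M_k=\sum_{j\le k}r_j,\qquad r_j=t_j\xi_j(\theta_j)-t_{j-1}\xi_j(\theta_{j-1})-\xi_j(\theta^\star).$$
The difficulty is that the large weights $t_j$ multiply noise that is both biased and nonsmooth. Put
$$h_j=\|\theta_j-\theta^\star\|+t_{j-1}\|\theta_j-\theta_{j-1}\|,\qquad\omega_j=|h_j|_p.$$

**Lemma 1.** *Under Assumptions 1–3, if $\tau^2\le m\le T/2$, then for $0\le i<k\le T$,*
$$|M_k-M_i|_p\le C\tau\Big(\sum_{j=\max\{1,i+2-\tau\}}^k\omega_j^2\Big)^{1/2}+C\tau^2\log T,$$
*where $C$ does not depend on $T$ or $m$. In the tabular setting, the bound holds with $\tau=1$ and without the last term.*

**Theorem 1.** *Let Assumptions 1–3 hold and fix $p\ge2$. There are constants $C_0,C$ such that Algorithm 1, with $\alpha=4/\delta$ and $C_0\tau^2\le m\le T/2$, satisfies*
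$$|\theta_{\rm out}-\theta^\star|_p\le\frac C{\sqrt T}+\frac{C(m+\tau^2\log T)}T.\tag{2}$$
*If Assumption 4 also holds, then*
$$|\theta_{\rm out}-\theta^\dagger|_p\le\frac{C(m+\tau^2\log T)}T.\tag{3}$$
*The constants depend only on $p,\delta,\sigma,\rho$ and, for (3), on $L_0$.*

The choice $m=\lceil\log^3T\rceil$ is admissible for all large $T$, so the mixing constants need not be known.

**Corollary 1.** *Let Assumptions 1–3 and the margin condition hold. Put $\Sigma=A^{-1}\Lambda A^{-\top}$, where $\Lambda=\lim_T T^{-1}\mathbb E[S_TS_T^\top]$. With $m=\lceil\log^3T\rceil$,*
$$\big(\mathbb E\|\theta_{\rm out}-\theta^\star\|^2\big)^{1/2}=\sqrt{\frac{\operatorname{tr}\Sigma}T}+O\Big(\frac{\log^3T}T\Big).$$

Here $\Sigma$ is the Polyak–Ruppert covariance, which is also the covariance of the optimal matrix gain. Algorithm 1 uses $O(d)$ memory.

### 4.2 Tabular MomentumQ

The tabular results need no assumption on the finite MDP or on the iterates.

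**Theorem 2.** *For $p\ge2$, there are $m$ and $C$, depending only on $p,n,\gamma$, such that Algorithm 1 with $\alpha=2H$ and $T\ge2m$ satisfies*
$$|Q_{\rm out}-\hat Q_T|_p\le\frac{C\sqrt{\log T}}T.$$

Our main theorem makes the dependence on all parameters explicit.

**Theorem 3.** *There are universal constants $C_0,C$ such that the following holds for every finite MDP and every $T\ge1$. Algorithm 2 reads the $T$ rounds once, stores $O(n\log(2T))$ numbers and takes $O(nT)$ operations. With probability at least $1-\varepsilon$,*
$$\|Q_{\rm out}-\hat Q_T\|\le\frac{C\iota^4}{(1-\gamma)^2\,T}.$$

*Proof sketch.* We compare both estimators with the solution $V^\dagger$ of the true MDP whose reward is shifted by the average sampling noise. By induction, $V_i$ is within $d_i$ of $V^\dagger$ and nearly satisfies the upper Bellman inequality. This inequality gives a total-variance bound for the momentum increments, so each batch contributes only $\tilde O(H^2/T)$ to the final error. A leave-one-out argument then compares $V^\dagger$ with the plug-in solution. Appendix D gives the full proof.

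**Corollary 2.** *With probability at least $1-\varepsilon$, Algorithm 2 satisfies*
$$\|Q_{\rm out}-Q^\star\|\le\|\hat Q_T-Q^\star\|+\frac{CH^2\iota^4}T\le C'\sqrt{\frac{H^3\iota}T}+\frac{C'H^2\iota^4}T.$$

The last bound recovers the minimax complexity $\tilde O(H^3/\eta^2)$ per pair at every accuracy $\eta\le H$. The first is stronger, since it holds instance by instance with constant one and does not deteriorate as action gaps vanish.

## 5 Lower Bounds

Call a tabular method *linear* if it has the following form. It starts from $Q_1=0$. In round $k$ it forms one vector $Y_k=\sum_{i\le k}\lambda_{ki}(Q_i-g_k(Q_i))$. The next iterate $Q_{k+1}$ and the reported estimate $\tilde Q_k$ are linear combinations of $Y_1,\dots,Y_k$. All coefficients are deterministic scalars, which may depend on $T$ and on the MDP.

This class contains (1) with arbitrary $a_k,b_k,c_k$. It also contains SpeedyQ, averaged Q-learning, variance-reduced Q-learning and ROOT-SA.

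**Theorem 4.** *There are a four-state MDP and a universal $c>0$ such that, for all large $T$, every linear method satisfies*
$$\text{(a)}\quad\mathbb E\|\tilde Q_T-\hat Q_T\|^2\ge\frac{c\gamma^4\log T}{T^2},\qquad\text{(b)}\quad\max_{T/2\le t\le T}\mathbb E\|\tilde Q_t-\hat Q_t\|^2\ge\frac{c\gamma^4}{T^{3/2}}.$$

Part (a) shows that Theorem 2 is sharp in this class, including its logarithm. Part (b) shows that a schedule independent of $T$, such as that of Weng et al., has remainder $\Omega(T^{-3/4})$ infinitely often.

## 6 Conclusion

With a known sample budget, momentum lets a model-free method reproduce a batch estimator up to $\tilde O(1/T)$. This holds for nonsmooth Bellman operators and for Markovian data. In the synchronous tabular case it holds uniformly over MDPs, with remainder $\tilde O(H^2/T)$. We have not optimized the logarithms in Theorems 1 and 3, and our lower bounds do not cover nonlinear methods.

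# Appendices

Appendices A and B treat both settings together. In both, $g_k$ is 2-Lipschitz and $g_k(\theta^\star)$ is bounded. For the latter, Assumption 2 at $\theta=0$ gives $\|\theta^\star\|\le1/\delta$. Constants $C$ do not depend on $T$, $m$ or $C_0$.

We use the following consequence of Burkholder's inequality. Martingale differences $X_j$ in Euclidean space satisfy
$$\Big|\sum_jX_j\Big|_p\le C_p\Big(\sum_j|X_j|_p^2\Big)^{1/2}.\tag{4}$$
For the supremum norm, the constant may also depend on $n$. By Assumption 3, the Poisson equation for $g(\theta^\star;\cdot)$ has a bounded solution. Hence $S_k-S_i$ is a martingale with bounded increments plus a bounded term, and
$$|S_k-S_i|_p\le C\sqrt{k-i}.\tag{5}$$

## Appendix A. Proof of Lemma 1

Write $r_j=\psi_j(\theta_j,\theta_{j-1};O_j)$. For fixed $\theta,\theta'$, the function $\psi_j(\theta,\theta';\cdot)$ has stationary mean zero, and
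$$\|\psi_j(\theta,\theta';O)\|\le4\|\theta-\theta^\star\|+4t_{j-1}\|\theta-\theta'\|.\tag{6}$$
Thus $|r_j|_p\le4\omega_j$. With independent samples, (4) finishes the proof.

In the Markovian case, let $\mathcal F_j=\sigma(O_1,\dots,O_j)$. Put $\bar r_j=\mathbb E[r_j|\mathcal F_{j-\tau}]$ for $j>\tau$, and $\bar r_j=0$ otherwise. For $j>\tau$, the terms $r_j-\bar r_j$ are martingale differences along each residue class modulo $\tau$. Apply (4) to each class and the triangle inequality to the terms with $j\le\tau$. By Cauchy–Schwarz,
$$\Big|\sum_{j=i+1}^k(r_j-\bar r_j)\Big|_p\le C\sqrt\tau\Big(\sum_{j=i+1}^k\omega_j^2\Big)^{1/2}.$$

To bound $\bar r_j$, we show that the velocity $v_q=\theta_q-\theta_{q-1}$ changes slowly. We have
$$v_{q+1}-v_q=-a_q(z_q-z_{q-1})+(a_q/a_{q-1}-1)v_q.$$
Since $\|z_q-z_{q-1}\|\le C+2h_q$ and $|a_q/a_{q-1}-1|\le2/s_q$,
$$\|v_{q+1}-v_q\|\le\frac{C(1+h_q)}{t_qs_q}.\tag{7}$$

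Fix $j>\tau$ and let $l=j-\tau+1$. The extrapolated path $\tilde\theta_q=\theta_l+(q-l)v_l$ is $\mathcal F_{j-\tau}$-measurable. Since $\tau\le m$, both $t_q$ and $s_q$ vary by at most a factor of two on $[l-1,j]$. By (7),
$$\|\theta_j-\tilde\theta_j\|+\|\theta_{j-1}-\tilde\theta_{j-1}\|\le\frac{C\tau}{t_js_j}\sum_{q=l}^j(1+h_q).$$
The function $\psi_j$ is $4t_j$-Lipschitz in each parameter. Moreover, (6) and Assumption 3 give
$$\big\|\mathbb E[\psi_j(\tilde\theta_j,\tilde\theta_{j-1};O_j)\mid\mathcal F_{j-\tau}]\big\|\le Ch_l/T\le Ch_l/s_j.$$
Therefore $|\bar r_j|_p\le C\tau s_j^{-1}\sum_{q=j-\tau+1}^j(1+\omega_q)$.

Sum over $j$ and apply Cauchy–Schwarz for each of the $\tau$ shifts, using
$$\sum_js_j^{-1}\le C\log T,\qquad\sum_js_j^{-2}\le4/m.\tag{8}$$
The total is at most $C\tau^2\log T+C\tau^2m^{-1/2}(\sum_q\omega_q^2)^{1/2}$, with $q$ in the stated range. Since $m\ge\tau^2$, the lemma follows. ∎

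## Appendix B. A Common Bound for Algorithm 1

Put $D=m+\tau^2\log T$ in the Markovian case. In the independent case, put $D=m$ and $\tau=1$.

**Proposition 1.** *Suppose there are $\lambda,\bar a>0$ such that*
$$\|\theta-\theta^\star-a\bar g(\theta)\|\le(1-\lambda a)\|\theta-\theta^\star\|\qquad(0\le a\le\bar a).$$
*Take $\alpha=2/\lambda$ and $C_0\tau^2\le m\le T/2$, with $C_0$ large. Then*
$$|\theta_{\rm out}-\theta^\star|_p\le C(T^{-1/2}+D/T).$$
*Suppose also that $f$ is 2-Lipschitz, that $I-af$ is $(1-\lambda a)$-Lipschitz for $0\le a\le\bar a$, and that $\|\bar g(\theta)-f(\theta)\|\le L_0\|\theta-\theta^\star\|^2$. Then*
$$|\theta_{\rm out}-\theta^\dagger|_p\le C(D+\tau\sqrt{\log T})/T.$$

*Proof.* Take $C_0\ge\alpha/\bar a$. Telescoping the definition of $z_k$ gives
$$z_k=t_k\bar g(\theta_k)+B_k,\qquad B_k=S_k+M_k-m\bar g(0).$$

**Step 1: first-order bounds.** Let $\phi_k=\sqrt{t_k}+D$. We prove $|B_k|_p\le K\phi_k$ by induction, for a constant $K\ge\|\theta^\star\|/\alpha$. Suppose this holds before time $k$. For $j<k$,
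$$|\theta_{j+1}-\theta^\star|_p\le\Big(1-\frac2{s_j}\Big)|\theta_j-\theta^\star|_p+\frac{\alpha K\phi_j}{s_jt_j}.$$
We have $\phi_1\ge t_1$ and $1-1/s_j\le t_j/t_{j+1}$. It follows that $|\theta_j-\theta^\star|_p\le\alpha K\phi_j/t_j$ for all $j\le k$.

Hence $|z_j|_p\le CK\phi_j$ for $j<k$, and $\omega_j\le CK\phi_j/s_j$ for $j\le k$. Lemma 1, (5) and (8) yield
$$|B_k|_p\le C(1+K\tau/\sqrt m)\phi_k.$$
Choosing $K\ge2C$ and $C_0\ge4C^2$ closes the induction. Thus
$$|\theta_k-\theta^\star|_p\le C\phi_k/t_k\quad(k\le T+1),\qquad|z_k|_p+|B_k|_p\le C\phi_k\quad(k\le T).\tag{9}$$
This proves the first claim. Enlarge $C_0$ so that (9) also holds for the exponent $2p$.

By the contraction principle, $f$ is a bijection with a $(1/\lambda)$-Lipschitz inverse. Also $f(\theta^\star)=0$, so $|\theta^\dagger-\theta^\star|_p\le C/\sqrt T$. If $T<D^2$, the second claim now follows from the first. We therefore assume $T\ge D^2$.

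**Step 2: the accumulator shrinks in the second half.** Let $\chi_k=\sqrt{s_k}+D$ and $k_1=\lceil T/2\rceil$. We prove $|z_k|_p\le K'\chi_k$ by induction. For $k\le k_1$, this follows from (9).

For $j\ge k_1$, put $E_j=t_j(\bar g-f)(\theta_j)$ and $e_j=(B_j+E_j)/t_j$. By (9), $|E_j|_p\le C$ and $|e_j|_p\le C/\sqrt T$. The update reads
$$\theta_{j+1}=\theta_j-\frac\alpha{s_j}\big(f(\theta_j)+e_j\big).$$
Fix $k>k_1$ and let $\vartheta=f^{-1}(-e_k)$. For $j\ge k_1$ we have $s_{j+1}=s_j-1$, so $1-2/s_j\le(s_{j+1}/s_j)^2$. Iterating the contraction gives, on every sample path,
$$\|\theta_k-\vartheta\|\le\Big(\frac{s_k}{s_{k_1}}\Big)^2\|\theta_{k_1}-\vartheta\|+\sum_{j=k_1}^{k-1}\frac\alpha{s_j}\Big(\frac{s_k}{s_{j+1}}\Big)^2\|e_j-e_k\|.\tag{10}$$

For $j+2-\tau\le q\le k$, the induction hypothesis gives $\omega_q\le C/\sqrt T+CK'\chi_j/s_q$. Since $k-j\le s_j$, Lemma 1 and (5) imply
$$t_k|e_j-e_k|_p\le|B_k-B_j|_p+C+(k-j)|e_j|_p\le C(1+K'\tau/\sqrt m)\chi_j.$$
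Insert this in (10). Use $\chi_j\le\chi_k\sqrt{s_j/s_k}$, the bound $\sum_{s>s_k}s^{-5/2}\le Cs_k^{-3/2}$, and $|\theta_{k_1}-\vartheta|_p\le C/\sqrt T$. Since $z_k=t_k(f(\theta_k)-f(\vartheta))$, we obtain
$$|z_k|_p\le2t_k|\theta_k-\vartheta|_p\le C(1+K'\tau/\sqrt m)\chi_k.$$
Large $K'$ and $C_0$ close the induction.

**Step 3: conclusion.** We now have $\omega_j\le C(s_j^{-1/2}+D/s_j)$ for all $j$. Lemma 1 gives $|M_T|_p\le C(D+\tau\sqrt{\log T})$, and Step 2 gives $|z_T|_p\le CD$. Furthermore,
$$t_T\big(f(\theta_T)-f(\theta^\dagger)\big)=z_T-M_T-E_T+m\bar g(0)+mS_T/T.$$
Apply the Lipschitz bound for $f^{-1}$ and add $|\theta_{T+1}-\theta_T|_p\le CD/T$. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** For $a\le\delta/4$, we have $1-2a\delta+4a^2\le(1-a\delta/2)^2$. Expanding squares therefore verifies the hypotheses of Proposition 1 with $\lambda=\delta/2$. ∎

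**The two cases of Assumption 4.** Under stability, put $w=\theta-\theta'$. Then
$$w^\top(\bar g(\theta)-\bar g(\theta'))\ge\mathbb E_\mu(\Phi(x,u)^\top w)^2-\gamma\mathbb E_\mu\Big[|\Phi(x,u)^\top w|\max_{u'}|\Phi(x',u')^\top w|\Big]\ge\delta\|w\|^2,$$
by $ab\le(a^2+b^2)/2$ and stationarity.

Under the margin condition, put $t=2\|\theta-\theta^\star\|$. Replacing the greedy action for $\theta$ by $\pi^\star$ changes the maximum by at most $t$, and only at states whose gap is at most $t$. Hence $\|\bar g(\theta)-A(\theta-\theta^\star)\|\le Kt^2$. Letting $\theta\to\theta^\star$ along rays in Assumption 2 gives $w^\top Aw\ge\delta\|w\|^2$. Also $\|A\|\le2$.

**Corollary 1.** Here $\theta^\dagger-\theta^\star=-A^{-1}S_T/T$. Summing geometrically decaying covariances gives $\mathbb E\|A^{-1}S_T\|^2=T\operatorname{tr}\Sigma+O(1)$. Apply (3) and the triangle inequality. ∎

**Theorem 2.** Proposition 1 applies with $f=\bar g$, $\lambda=1-\gamma$ and $\bar a=1$. The benchmark $Q^\dagger$ is the optimal Q-function of $(P,R+\zeta)$, where
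$$\zeta=\gamma(\hat P-P)V^\star.$$
Put $V^\dagger=\max_uQ^\dagger$. Then
$$Q^\dagger=R-e+\gamma\hat PV^\dagger,\qquad e=\gamma(\hat P-P)(V^\dagger-V^\star).\tag{11}$$
Contraction gives $\|V^\dagger-V^\star\|\le H\|\zeta\|$, and hence
$$\|\hat Q_T-Q^\dagger\|\le H\|e\|\le H^3\|\hat P-P\|_{\infty\to\infty}^2.$$
By (4), the right side has $L^p$ norm $O(1/T)$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

If $T<16m$, both claims follow from $0\le\hat Q_T,Q^\star\le H$. Assume $T\ge16m$. In this appendix, $C$ is universal and independent of $C_0$. We keep the notation $\zeta,Q^\dagger,V^\dagger$ from Appendix C.

Define $LF=F-\gamma PF$ and $\Gamma(F)(x,u)=\gamma\,\mathbb E[(F(x')-F(x))^2\mid x,u]$. Expanding the square gives
$$\gamma^2\operatorname{Var}_P(F)\le\Gamma(F)\le2F\,LF-L(F^2).\tag{12}$$
This also holds when the discount depends on $(x,u)$.

We use the Bellman comparison principle repeatedly. If $LF$ is at least the reward at every pair, then $F$ is at least the optimal value. If $LF$ is at most the reward for some action at each state, then $F$ is at most the optimal value.

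We also need two exponential inequalities. Let $X_1,\dots,X_\ell$ be independent copies of $X$, with $\lambda>0$ and $\lambda|X|\le1/2$. Each of the following two bounds holds with probability at least $1-e^{-\iota}$:
$$-3\lambda\mathbb EX^2-\frac\iota{\lambda\ell}\le\frac1\ell\sum_j(X_j-\lambda X_j^2)-\mathbb EX\le\frac\iota{\lambda\ell}.\tag{13}$$
They follow from Markov's inequality, because $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+3z^2$ for $|z|\le1/2$.

### D.1 The Preconditioner

This routine adapts the iteration of Chen, Lu and Zhang (2026). We prove the version we need.

Given $r$ with $\|r\|\le1$, let $\gamma_r=\gamma(1-|r|)$ and $L_rF=F-\gamma_rPF$. Let $F^\circ$ be the optimal value for reward $r$ and discount $\gamma_r$. Comparison gives $\|F^\circ\|\le1$.

Let $N$ be the largest power of two not exceeding $m/(3\iota)$. Put $v=4/N$ and $\kappa=10^{-6}/\iota$. For $k\ge1$, let $\ell_k$ be the largest power of two dividing $k$, and let $k^-=k-\ell_k$.

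**Routine $\mathsf{Solve}(r)$.** Set $F_0\equiv1$ and $Z_0=r+\gamma_r$. For $k=0,\dots,N-1$:

1. If $k\ge1$, put $E_k=F_{k^-}-F_k$. At each pair $(x,u)$, use $\ell_k$ fresh samples $y_j$ to compute
$$Z_k=Z_{k^-}-\gamma_r\Bigg(\frac1{\ell_k}\sum_j\Big[E_k(y_j)-\frac{\kappa\,(E_k(y_j)-E_k(x))^2}{v\ell_k}\Big]-\frac{v\iota}\kappa\Bigg).$$
2. Set $F_{k+1}=\max\{F_k-v,\ \min\{F_k,\max_uZ_k\}\}$.

Return $F_N$, and skip any unused rounds among the $m$ allotted.

Let $\mathcal C_k$ be the set of positive terms of $k,k^-,(k^-)^-,\dots$. For $k\le N$ it has at most $\log_2N\le\iota$ elements. Only these snapshots are stored. Counting multiples of each power of two gives
$$\sum_{j=k+1}^N(\ell_j-1)\le\iota(N-k)/2+N.\tag{14}$$
In particular, at most $m$ rounds are used. The time and memory claims of Theorem 3 follow.

**Lemma 2.** *With probability at least $1-2nNe^{-\iota}$, the output $F$ satisfies $L_rF\ge r$ and $F^\circ\le F\le F^\circ+1/400$.*

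*Proof.* By construction, $0\le E_k\le v\ell_k$. Apply (13), conditionally on the past, with $X=E_k(y)-E_k(x)$ and $\lambda=\kappa/(v\ell_k)$. We work on the event that all these bounds hold.

The upper bounds in (13) give $Z_k\ge r+\gamma_rPF_k$. By induction, $r+\gamma_rPF_k\le F_{k+1}\le F_k$. Hence the slack $q_k=L_rF_k-r$ is nonnegative, and $F_k\ge F^\circ$.

Since $L_rE_j=q_{j^-}-q_j\le q_{j^-}$, inequality (12) gives
$$\gamma_r\mathbb E(E_j(y)-E_j(x))^2\le2v\ell_j\,q_{j^-}-L_r(E_j^2).$$
Substitute $q_{j^-}=q_k+L_r(F_{j^-}-F_k)$, and sum the lower bounds in (13) over $j\in\mathcal C_k$. This yields
$$Z_k-F_k\le-(1-6\kappa\iota)q_k+L_r\Psi_k+b,$$
where $b=2v\iota^2/\kappa$ and
$$\Psi_k=3\kappa\sum_{j\in\mathcal C_k}\Big[2(F_{j^-}-F_k)-\frac{E_j^2}{v\ell_j}\Big].$$
Put $Y_k=F_k-F^\circ-2\Psi_k$ and $\mu_k=\max\{0,\max_xY_k\}$. Since $6\kappa\iota\le1/2$ and $q_k\ge\max\{0,L_r(F_k-F^\circ)\}$, we get $Z_k-F_k\le-\frac12L_rY_k+b$. Therefore
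$$F_{k+1}-F^\circ-2\Psi_k\le\max\Big\{\mu_k-v,\ \frac{1+\gamma}2\mu_k+b\Big\}\le\max\{\mu_k-v,\ \bar\mu\},$$
where $\bar\mu=2H(b+v)$.

For $j\in\mathcal C_k$ we have $j\le k<j+\ell_j$. Each bracket in $\Psi_k$ thus lies in $[0,4v\ell_j]$ and is nondecreasing in $k$. The indices in $\mathcal C_k\setminus\mathcal C_{k+1}$ have lengths summing to $\ell_{k+1}-1$. Consequently,
$$\mu_{k+1}\le\max\{\mu_k-v,\ \bar\mu\}+24\kappa v(\ell_{k+1}-1).$$
Unroll this using (14), $\mu_0\le2$, $vN=4$ and $12\kappa\iota\le1/2$. The result is $\mu_N\le\bar\mu+v+96\kappa$. Since $2\Psi_N\le96\kappa$,
$$F_N-F^\circ\le CH\iota^4/m+192\kappa\le1/400$$
for large $C_0$. ∎

### D.2 A Norm for Bellman Errors

Let $G=V^\dagger-Q^\dagger\ge0$, so that $LV^\dagger=R+\zeta+G$. At each state, some action has $G=0$. For $d>0$, define
$$[e]_d=\inf\big\{c\ge0:\ |e|\le cG+LW\text{ for some }W:\mathcal X\to\mathbb R\text{ with }\|W\|\le cd\big\}.$$
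This functional is subadditive, homogeneous and monotone in $|e|$. Directly from the definition,
$$[1]_d\le H/d,\qquad[G]_d\le1,\qquad[e]_{d'}\le\max\{1,d/d'\}[e]_d.\tag{15}$$

**Lemma 3.**

1. *If $[e]_d<c\le1$, adding $e$ to the reward $R+\zeta$ changes the optimal value by at most $cd$.*
2. *If $\|F\|\le d$ and $LF\ge-G-|e|$, then $[LF]_d\le2+2[e]_d$.*
3. *$[\Gamma(F)]_d\le\|F\|^2/d+2\|F\|\,[LF]_d$.*

*Proof.* For (1), choose $W$ as in the definition. Then $R+\zeta+e\le L(V^\dagger+W)$ everywhere, and $R+\zeta+e\ge L(V^\dagger-W)$ where $G=0$. Apply comparison.

For (2), use $|LF|\le LF+2G+2|e|$. For (3), use $\Gamma(F)\le2\|F\||LF|-L(F^2)$. ∎

Call $V$ *$d$-good* if $\|V-V^\dagger\|\le d$ and $[L(V-V^\dagger)]_d\le4$. This property depends on all the samples, so we use it only in pathwise arguments.

### D.3 Tracking the Benchmark

The schedule has $s_i\le t_i\le2s_i$ for $i<J$, and $N_J\ge T/2$. For $i\ge J$ it has $T-t_i\le s_i+2Jm$. Hence, with universal implied constants,
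$$t_id_i\asymp H\sqrt{ms_i},\qquad\frac1{t_i}-\frac1T\le\frac{C\iota s_i}{t_i^2},\qquad\frac{N_i}{t_i}\le\min\Big\{1,\frac{d_i}{d_J}\Big\}.\tag{16}$$
Put $\nu_0=\sqrt{H\iota/m}$, $\Delta_i=V_i-V^\dagger$ and $\Delta^\star=V^\star-V^\dagger$. Telescoping step 1 of Algorithm 2 gives
$$e_i:=Q_i-R-\zeta-\gamma PV_i=\beta_i+\sum_{l\le i}\frac{t_l}{t_i}\gamma(\hat P^{(l)}-P)D_l,\tag{17}$$
where
$$\beta_i=\frac\gamma{t_i}\sum_{l\le i}N_l(\hat P^{(l)}-P)V^\star-\zeta,\qquad D_l=\Delta_l-\frac{t_{l-1}}{t_l}\Delta_{l-1}-\frac{N_l}{t_l}\Delta^\star.$$
The function $V^\dagger$ cancels from $D_l$, so $D_l$ is determined before batch $l$.

The vector $\beta_i$ is a weighted sum over the $T$ independent rounds. Its weights are at most $1/t_i$ in absolute value, and their squares sum to $1/t_i-1/T$. By Bernstein's inequality, each of the following bounds fails at a given pair with probability at most $2e^{-\iota}$:
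$$|\zeta|\le\sqrt{\frac{2\iota\Gamma(V^\star)}T}+\frac{H\iota}T,\qquad|\beta_i|\le\frac{C\iota\sqrt{s_i\Gamma(V^\star)}+H\iota}{t_i},\tag{18}$$
$$\gamma|(\hat P^{(l)}-P)D_l|\le\sqrt{\frac{2\iota\Gamma(D_l)}{s_l}}+\frac{2\iota\|D_l\|}{s_l}.\tag{19}$$
Assume these bounds hold and every call to $\mathsf{Solve}$ succeeds. We prove by induction that $V_i$ is $d_i$-good.

**Initialization.** Since $LV^\star\ge R\ge0$, inequality (12) gives $\Gamma(V^\star)\le L(2HV^\star-V^{\star2})$. Using $\sqrt y\le(y/\sqrt H+\sqrt H)/2$, we obtain $\sqrt{\Gamma(V^\star)}\le LW$ for some $W$ with $\|W\|\le H^{3/2}$. Thus (16) and (18) imply
$$[\zeta]_{d_J}+\|\zeta\|/d_J\le C\nu_0,\qquad[\beta_i]_{d_i}+\|\beta_i\|/d_i\le C\iota\nu_0.\tag{20}$$
By Lemma 3(1), $\|\Delta^\star\|\le C\nu_0d_J\le\min\{d_J,H\}$.

Both $V=V^\star$ and $V=V_1$ satisfy $LV\ge R$, and hence $L(V-V^\dagger)\ge-G-|\zeta|$. Lemma 3(2) shows that $V^\star$ is $d_J$-good and $V_1$ is $d_1$-good.

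**The momentum error.** Suppose $V_l$ is $d_l$-good for all $l\le i$. By (15) and (16), $\|D_l\|\le Cd_l$ and $[LD_l]_{d_l}\le C$. The right side of (19) is at most
$$C\sqrt{H\iota/s_l}\,\big(\Gamma(D_l)/d_l+d_l/H\big).$$
By Lemma 3(3), the expression in parentheses has $[\cdot]_{d_l}$-norm at most $C$. Its supremum norm is at most $Cd_l$. So the $l$-th summand of (17), measured in either $[\cdot]_{d_i}$ or $\|\cdot\|/d_i$, is at most
$$C\,\frac{t_ld_l}{t_id_i}\sqrt{\frac{H\iota}{s_l}}\le C\sqrt{\frac{H\iota}{s_i}}\le C\nu_0.$$
There are at most $2J\le2\iota$ summands. For large $C_0$,
$$[e_i]_{d_i}+\|e_i\|/d_i\le C\iota\nu_0\le1/10.\tag{21}$$

**The update.** Write $d=d_i$ and
$$\hat r=Q_i-V_i=e_i-G-L\Delta_i,\qquad\tilde e=|e_i|+|\hat r|/50.$$
Then $[\hat r]_d\le5.1$ and $[\tilde e]_d<1/4$. Choose $W$ with $\tilde e\le G/4+LW$ and $\|W\|\le d/4$.

It follows that $\hat r\le3d$ everywhere, and $|\hat r|\le3d$ where $G=0$. Clipping can therefore occur only from below, and only where $G>0$.

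Consider any $U=100dF$ with $\|U\|\le2d$. At an unclipped pair,
$$\big|100d(r-L_rF)-(\hat r-LU)\big|=\gamma|r||PU|\le|\hat r|/50.\tag{22}$$
At a clipped pair, both $r-L_rF$ and $\hat r-LU$ are negative.

Apply this to $U^\pm=-\Delta_i\pm W$, for which $\hat r-LU^\pm=e_i-G\mp LW$. We find $L_rU^+\ge100dr$ everywhere, and $L_rU^-\le100dr$ where $G=0$. Comparison gives
$$U^-\le100dF^\circ\le U^+.$$
By Lemma 2, the actual step $U=V_{i+1}-V_i$ satisfies $\|\Delta_i+U\|\le d/2$. In particular, $\|U\|\le2d$.

Lemma 2 and (22) also give $LU\ge\hat r-|\hat r|/50$, which remains true at clipped pairs. Thus $L\Delta_{i+1}\ge-G-\tilde e$. By Lemma 3(2) and (15), $V_{i+1}$ is $d_{i+1}$-good.

This completes the induction. By (21),
$$\|Q_{\rm out}-Q^\dagger\|\le\|\Delta_{2J}\|+\|e_{2J}\|\le2d_{2J}\le128Hm/T.\tag{23}$$

### D.4 From the Benchmark to the Plug-in Estimator

By (11), $V^\dagger$ is also optimal for $(\hat P,R-e)$, with the same gap $G$. Define $\hat L$, $\hat\Gamma$ and $[\cdot]^\wedge_d$ using $\hat P$. Then (12), (15) and Lemma 3 apply to this MDP.

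Put $d=d_J$ and $\nu=\sqrt{H\iota/T}\le\nu_0$. Applying the upper bound in (13) to $\pm X$, with $X=V^\star(y)-V^\star(x)$ and $\lambda=\nu/H$, gives
$$|\zeta|\le(\nu/H)\hat\Gamma(V^\star)+\nu.$$
Since $\hat LV^\star+|\zeta|\ge R\ge0$, inequality (12) gives
$$\hat\Gamma(V^\star)\le\hat L(2HV^\star-V^{\star2})+2H|\zeta|.$$
Absorbing the last term yields $[\zeta]^\wedge_d\le4\nu H/d\le1$.

Next we bound $e$. For a pair $z$ and a multiple $a$ of $1/T$ in $[-H,H]$, let $V^{z,a}$ be the optimal value of $(P,R+\zeta)$ with $\zeta(z)$ replaced by $a$. This function is independent of the samples at $z$.

Whenever $\|V^\star-V^{z,a}\|\le2d$, apply (13) at $z$ in the same way to $V^\star-V^{z,a}$, with $\lambda=\nu/d$. Some grid point has $\|V^{z,a}-V^\dagger\|\le H/T$. Replacing that $V^{z,a}$ by $V^\dagger$ costs at most $CH/T\le C\nu d/H$. Therefore
$$|e|\le(\nu/d)\hat\Gamma(\Delta^\star)+C\nu d/H.\tag{24}$$

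We also have $\hat L\Delta^\star\ge-G-|\zeta|-|e|$. Lemma 3(2) gives $[\hat L\Delta^\star]^\wedge_d\le4+2[e]^\wedge_d$. By (24) and Lemma 3(3),
$$[e]^\wedge_d\le C\nu+4\nu[e]^\wedge_d.$$
Hence $[e]^\wedge_d\le C\nu<1$. By Lemma 3(1), the optimal value of $(\hat P,R)$ is within $C\nu d$ of $V^\dagger$. Inequality (24) also gives $\|e\|\le C\nu d$, so (11) implies
$$\|\hat Q_T-Q^\dagger\|\le C\nu d\le CHm/T.$$
Together with (23), this is the bound of Theorem 3.

The calls to $\mathsf{Solve}$ use at most $2nT$ one-sided concentration bounds. The batches use at most $4nT$, the bounds on $\zeta$ use $4n$, and the grid uses at most $6nT^2$. The total failure probability is at most $16nT^2e^{-\iota}=\varepsilon$.

Finally, (20) gives $\|Q^\dagger-Q^\star\|\le\|\zeta\|+\|\Delta^\star\|\le C\sqrt{H^3\iota/T}$. Corollary 2 follows. ∎

## Appendix E. Proof of Theorem 4

Take one action and states $0,1,2,3$. State 0 is absorbing, and state 3 moves to 0. Each state $i\in\{1,2\}$ moves to $i+1$ or to 0 with equal probability. The reward is 1 at state 3 and 0 elsewhere.

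Encode the samples at states 1 and 2 by independent signs $X_k$ and $X'_k$, with $+1$ for a move forward. Then
$$\frac4{\gamma^2}\hat Q_t(1)=\Big(1+\frac1t\sum_{k\le t}X_k\Big)\Big(1+\frac1t\sum_{j\le t}X'_j\Big).$$
The iterates of a linear method vanish at state 0 and are deterministic at state 3. Thus $Q_k(2)$ is affine in $X'_1,\dots,X'_{k-1}$, and there are deterministic coefficients with
$$\frac4{\gamma^2}\tilde Q_t(1)=\sum_{k\le t}w_{tk}(1+X_k)\Big(y_k+\sum_{j<k}y_{kj}X'_j\Big).$$
Let $\mathcal E_t=16\gamma^{-4}\mathbb E(\tilde Q_t(1)-\hat Q_t(1))^2$. Since $1$, $X_k$, $X'_j$ and $X_kX'_j$ are orthonormal,
$$\mathcal E_t\ge\sum_{k\le t}\Big(w_{tk}y_k-\frac1t\Big)^2+\sum_{j\le t}\Big(\sum_{k=j+1}^tw_{tk}y_{kj}-\frac1t\Big)^2+\sum_{j<k\le t}\Big(w_{tk}y_{kj}-\frac1{t^2}\Big)^2.\tag{25}$$

**Part (a).** For fixed $j$, the last two sums contain $t-j+1$ squares. A signed sum of the quantities being squared equals $j/t^2$. By Cauchy–Schwarz,
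$$\mathcal E_T\ge\sum_{T/2\le j\le T}\frac{j^2}{T^4(T-j+1)}\ge\frac{\log(T/2)}{4T^2}.$$

**Part (b).** Let $\ell=\lfloor\sqrt T\rfloor$ and $\eta=T^2\max_{T/2\le t\le T}\mathcal E_t$. We may assume $\eta\le\ell/32$, since otherwise the claim holds.

By (25), at most $4\eta$ indices $k$ have $|w_{Tk}y_k|<1/(2T)$. There are at least $\ell/2$ disjoint windows $(t-\ell,t]$ with $T/2\le t\le T$, so at least $\ell/4$ contain no such index.

In each of these windows, (25) gives $\sum_k(w_{tk}y_k)^2\le9\ell/T^2$. Hence $\sum_k(w_{tk}/w_{Tk})^2\le36\ell$ over the window.

Again by (25), at least $\ell/2$ indices $j$ in the window satisfy $|\sum_{k=j+1}^tw_{tk}y_{kj}|\ge1/(2T)$. For each of them, Cauchy–Schwarz gives
$$\sum_{k=j+1}^t(w_{Tk}y_{kj})^2\ge\frac1{144\,\ell T^2}.$$
Summing over these indices and windows, and using the last sum in (25), we obtain
$$\frac\ell{1152\,T^2}\le\sum_{j<k\le T}(w_{Tk}y_{kj})^2\le\frac{2\eta+1}{T^2}.$$
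Thus $\eta\ge c\sqrt T$ for large $T$. ∎
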